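\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}

\title{A Reflection Proof of the Convergence of STORM-PG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Yuan, Lian,
Liu and Zhou for the policy gradient method STORM-PG, and hence of its
$O(\epsilon^{-3})$ sample complexity. The known route rests on two Hessian
computations, one for the expected return and one for a R\'enyi divergence
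between trajectory distributions. We replace both by a single pointwise lower
bound on the likelihood ratio. Averaging this bound against the reward gives the
ascent inequality, and multiplying it by its mirror image bounds the variance of
the importance weights. The algorithm and the four assumptions are unchanged, and
the variance bound becomes linear rather than quadratic in the horizon. We also
correct the parameter condition printed in the original theorem, which differs
from the conditions used in its proof.
\end{abstract}

\section{Introduction}

Policy gradient methods treat reinforcement learning as stochastic optimization:
they sample trajectories, estimate the gradient of the expected return, and take
an ascent step \cite{williams,baxter}. Variance-reduced versions save samples by
reusing earlier estimates \cite{papini,xu19,xu20,gargiani}. Since every step
changes the distribution of the trajectories, they correct this reuse with
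importance weights. Yuan, Lian, Liu and Zhou \cite{yuan} introduced STORM-PG, a
single-loop method of this kind built on the STORM estimator of Cutkosky and
Orabona \cite{storm}. Their main theorem bounds the average squared gradient norm
of the iterates, and implies that $O(\epsilon^{-3})$ trajectories suffice to reach
an $\epsilon$-stationary point.

The optimization half of the analysis is by now brief. Liu, Nguyen and Tran-Dinh
\cite[Theorem~2.1]{liu} prove the corresponding bound for a mean-square smooth
gradient oracle, and Jiang et al.\ \cite{jiang} give a direct argument with a
potential function. Both assume the regularity that has to be proved in
reinforcement learning, and this is where the calculations lie. Smoothness of the
return is obtained by computing and bounding its Hessian \cite{xu19,gower}. For
the importance weights, \cite{yuan} quotes a lemma of Xu, Gao and Gu
\cite{xu19,xu20}. Its proof writes the second moment of the weight as an
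exponentiated R\'enyi divergence, shows that the gradient of this divergence
vanishes on the diagonal, computes its Hessian, and bounds that Hessian at an
intermediate parameter. The shortest earlier proof that we know how to assemble
combines these two computations with the potential argument. Other work controls
the weights by changing the algorithm, through truncation \cite{zhang},
normalization \cite{barakat} or defensive sampling \cite{paczolay,cesani}.

\paragraph{Our Contributions}
We show that neither computation is needed. Let $p(\xi)$ be the density of a
trajectory under the parameter $\xi$. The assumed smoothness of the log-policy
gives
\[
p(\xi\pm\delta)\ \ge\ e^{\pm u-c}\,p(\xi),
\]
where $u=\langle\nabla\log p(\xi),\delta\rangle$ and $c$ is a constant times
$\|\delta\|^2$. Take first the plus sign alone, and then the product of the two
signs. Since $e^x\ge1+x$,
\[
p(\xi+\delta)\ \ge\ (1+u-c)\,p(\xi),
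\qquad
p(\xi-\delta)\ \ge\ (1-2c)\,\frac{p(\xi)^2}{p(\xi+\delta)} .
\]
The first inequality, integrated against a nonnegative reward, is the ascent
inequality. The second, integrated, bounds the second moment of the importance
weight, because its left side is a probability density. The score $u$ has
cancelled, and with it the term of the earlier variance bound that is quadratic in
the horizon. Table~\ref{tab} compares the two routes.

Both steps have precedents. Bounding a likelihood ratio below by one plus its
logarithm is the device behind expectation-maximization for policy search
\cite{dayan,leroux}. The reflected parameter appears in the exact formula for the
$\chi^2$-divergence within an exponential family \cite{nielsen}. Our contribution
is to use reflection as an inequality, valid for every policy with a smooth
logarithm, and to draw the regularity needed by STORM-PG from this one source. We
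have not seen this in the literature. The remaining steps are known, and we prove
them in full.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Step & Earlier route & This paper\\
\midrule
Ascent inequality & Hessian of the return \cite{xu19,gower}
 & average \eqref{eq:key} against the reward\\
Variance of the weights & Hessian of a R\'enyi divergence \cite{xu19,xu20}
 & multiply the two signs of \eqref{eq:key}\\
\quad its constant for $n$ steps & $n(2nM^2+N)(1+\phi^2)$ & $nN(1+\phi^2)$\\
Difference of estimators & triangle inequality \cite{xu19,yuan} & same\\
Convergence & potential function \cite{storm,jiang} & same\\
\bottomrule
\end{tabular}
\caption{The steps of the proof. The constants $M,N,\phi$ are defined in
Section~\ref{sec:def}.}
\label{tab}
\end{table}

\paragraph{Notational Conventions}
We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and
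$\Var X=\EE\|X-\EE X\|^2$. The subscript in $\EE_\xi$ and $\Var_\xi$ names the
parameter that generates the trajectory.

\paragraph{Organization}
Sections~\ref{sec:pre}--\ref{sec:def} recall the setting, the algorithm and the
assumptions. Section~\ref{sec:conv} states the results, Section~\ref{sec:proof}
proves the theorem and its corollary, and Section~\ref{sec:final} concludes.
Appendix~\ref{app:lemmas} proves the three lemmas. Appendix~\ref{app:conditions}
is not used in these proofs; it supports the comparison with the parameter
conditions of \cite{yuan}.

\section{Policy Gradient Preliminaries}\label{sec:pre}

Consider a Markov decision process with horizon $H$, discount factor
$\gamma\in[0,1)$ and reward function $r$. For $\xi\in\RR^k$, the policy
$\pi_\xi(a\mid s)$ is a positive density in $a$, twice continuously differentiable
in $\xi$. With $r_h=r(s_h,a_h)$, the objective is
\[
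L(\xi)=\sum_{h=0}^{H-1}\gamma^h\,\EE_\xi\,r_h .
\]
We absorb the initial distribution and the transitions into a reference measure
that does not depend on $\xi$. The prefix $\tau_h=(s_0,a_0,\dots,s_h,a_h)$ then
has the density, score and importance weight
\[
p_h(\xi)=\prod_{j=0}^h\pi_\xi(a_j\mid s_j),\qquad
G_h(\xi)=\nabla\log p_h(\xi),\qquad
w_h(\xi,\xi')=\frac{p_h(\xi)}{p_h(\xi')} .
\]
The GPOMDP estimator \cite{baxter} with constant baselines $b_h$, and its weighted
form for a trajectory drawn under $\xi'$, are
\[
d(\xi)=\sum_{h=0}^{H-1}(\gamma^hr_h-b_h)\,G_h(\xi),\qquad
d^{\xi'}(\xi)=\sum_{h=0}^{H-1}(\gamma^hr_h-b_h)\,w_h(\xi,\xi')\,G_h(\xi).
\]
Scores will be bounded, so dominated convergence gives
$\nabla\EE_\xi f=\EE_\xi[fG_h(\xi)]$ for every bounded function $f$ of $\tau_h$.
Taking $f=1$ and $f=r_h$, and changing measure, we get
\begin{equation}\label{eq:unbiased}
\EE_\xi\,G_h(\xi)=0,\qquad
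\EE_\xi\,d(\xi)=\EE_{\xi'}\,d^{\xi'}(\xi)=\nabla L(\xi).
\end{equation}

\section{STORM-PG Algorithm}\label{sec:alg}

The algorithm of \cite{yuan} has a starting point $\xi_0$, a step size $\eta>0$, a
momentum parameter $\alpha\in(0,1]$, and batch sizes $S_0$ and $B$. Its first
estimate $g_0$ is the average of $d(\xi_0)$ over $S_0$ independent trajectories
drawn under $\xi_0$. For $t=0,\dots,T-1$ it sets
\begin{equation}\label{eq:alg}
\xi_{t+1}=\xi_t+\eta g_t,\qquad
g_{t+1}=(1-\alpha)g_t+\frac1B\sum_{i=1}^B
\Big[d_i(\xi_{t+1})-(1-\alpha)\,d_i^{\xi_{t+1}}(\xi_t)\Big],
\end{equation}
where $i$ indexes fresh independent trajectories drawn under $\xi_{t+1}$. The
output is a uniformly random one of $\xi_0,\dots,\xi_{T-1}$.

\section{Definitions and Assumptions}\label{sec:def}

\begin{definition}
A random output $\tilde\xi$ is \emph{$\epsilon$-accurate} if
$\EE\|\nabla L(\tilde\xi)\|^2\le\epsilon^2$.
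\end{definition}

The following are the four assumptions of \cite{yuan}. They are in force
throughout, for all states, actions and parameters, with positive constants
$R,M,N$.

\begin{assumption}[Boundedness]\label{as:bounded}
$|r(s,a)|\le R$ and $\|\nabla\log\pi_\xi(a\mid s)\|\le M$.
\end{assumption}
\begin{assumption}[Smoothness]\label{as:smooth}
$\|\nabla^2\log\pi_\xi(a\mid s)\|\le N$.
\end{assumption}
\begin{assumption}[Finite variance]\label{as:var}
$\Var_\xi d(\xi)\le\sigma^2$.
\end{assumption}
\begin{assumption}[Finite variance of the weights]\label{as:is}
$\Var_{\xi'}w_{H-1}(\xi,\xi')\le\phi^2$.
\end{assumption}

We put $L^*=\sup L$, $\Delta=L^*-L(\xi_0)$ and $L_d=NR/(1-\gamma)^2$.

\section{Convergence Analysis}\label{sec:conv}

By Assumption~\ref{as:smooth}, $\|\nabla^2\log p_h\|\le(h+1)N$. Taylor's theorem
for $\log p_h$ therefore gives, on every trajectory and for all
$\xi,\delta\in\RR^k$,
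\begin{equation}\label{eq:key}
\boxed{\;w_h(\xi\pm\delta,\xi)\ \ge\ e^{\pm u_h-c_h}\;}
\qquad\text{where}\quad
u_h=\langle G_h(\xi),\delta\rangle,\quad c_h=\tfrac12(h+1)N\|\delta\|^2 .
\end{equation}
The plus sign yields the first lemma, and the product of the two signs yields the
second.

\begin{lemma}[Ascent]\label{lem:ascent}
With $\ell=N(\sup r-\inf r)/(1-\gamma)^2\le2L_d$, for all $\xi$ and $\delta$,
\begin{equation}\label{eq:ascent}
L(\xi+\delta)\ \ge\ L(\xi)+\langle\nabla L(\xi),\delta\rangle
-\tfrac{\ell}{2}\|\delta\|^2 .
\end{equation}
\end{lemma}

\begin{lemma}[Reflection]\label{lem:reflect}
For all $\xi,\xi'$ and $0\le h<H$,
\[
\Var_{\xi'}w_h(\xi,\xi')\ \le\ (h+1)N(1+\phi^2)\,\|\xi'-\xi\|^2 .
\]
\end{lemma}

The triangle inequality carries Lemma~\ref{lem:reflect} over to the estimators.

\begin{lemma}[Difference of estimators]\label{lem:diff}
For all $\xi$ and $\xi'$,
\begin{equation}\label{eq:diff}
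\EE_{\xi'}\big\|d(\xi')-d^{\xi'}(\xi)\big\|^2\ \le\ C_\gamma^2\,\|\xi'-\xi\|^2 ,
\end{equation}
where, with $b_h=0$ for $h\ge H$,
\[
C_\gamma=\sum_{h\ge0}\big(R\gamma^h+|b_h|\big)
\Big[(h+1)N+(h+1)^{3/2}M\sqrt{N(1+\phi^2)}\Big].
\]
\end{lemma}

Note that $L_d\le C_\gamma<\infty$, and that without baselines the formula for
$C_\gamma$ does not involve $H$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:bounded}--\ref{as:is}, let $\ell$ and $C_\gamma$ be the
constants above, or any others for which \eqref{eq:ascent} and \eqref{eq:diff}
hold. Suppose that $\eta\ell\le\frac12$ and $\alpha B\ge4\eta^2C_\gamma^2$, or more
generally that
\begin{equation}\label{eq:cond}
\eta\ell+\frac{2\eta^2C_\gamma^2}{\alpha B}\le1 .
\end{equation}
Then for every $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\EE\|\nabla L(\xi_t)\|^2
\ \le\ \frac{2\Delta}{\eta T}+\frac{2\alpha\sigma^2}{B}
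+\frac{\sigma^2}{\alpha S_0T}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Let $0<\epsilon\le\sigma$ and $1\le B\le\sigma/\epsilon$, and take $C_\gamma$ from
Lemma~\ref{lem:diff}. With
\[
\alpha=\frac{\epsilon^2B}{6\sigma^2},\qquad
\eta=\frac{\epsilon B}{2\sqrt6\,\sigma C_\gamma},\qquad
S_0=\Big\lceil\frac{\sigma^2}{\epsilon^2}\Big\rceil,\qquad
T=\Big\lceil\frac{6\Delta}{\eta\epsilon^2}+\frac3\alpha\Big\rceil,
\]
STORM-PG returns an $\epsilon$-accurate point using at most
$30\Delta C_\gamma\sigma/\epsilon^3+21\sigma^2/\epsilon^2$ trajectories.
\end{corollary}

\begin{remark}[Comparison with the original statement]\label{rem}
Inequality \eqref{eq:main} is the bound of \cite{yuan} with the last term halved,
reading $\Delta$ there as the nonnegative gap. The only parameter condition
printed in that theorem is $\alpha B\ge4\eta^2L_d^2$, whereas its proof uses
\begin{equation}\label{eq:theirs}
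\eta L_d\le\tfrac12,\qquad \alpha B\ge4\eta^2C^2,
\end{equation}
with $C$ a sufficiently large constant for \eqref{eq:diff}. The printed version is
false, and adding only the first condition of \eqref{eq:theirs} does not repair it
(Appendix~\ref{app:counter}). So the theorem has to be read with
\eqref{eq:theirs}.

In the first condition, $L_d$ serves as the constant in \eqref{eq:ascent}, and
Theorem~\ref{thm:main} accepts every valid such constant. The derivation of the
value $L_d$ in \cite{yuan} leaves out the dependence of the trajectory
distribution on $\xi$, but \eqref{eq:theirs} can still be kept as written. For
rewards of one sign, Lemma~\ref{lem:ascent} gives $\ell\le L_d$, so $C=C_\gamma$
works. For rewards of both signs, the lemma covers $\eta L_d\le\frac14$ with the
same $C$, and Appendix~\ref{app:signed} recovers the remaining factor of two with
$C=\sqrt6\,C_\gamma$.
\end{remark}

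\section{Proof of Main Results}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $e_t=g_t-\nabla L(\xi_t)$. We use the usual STORM potential \cite{storm,jiang},
\[
\Phi_t=\frac2\eta\big(L^*-L(\xi_t)\big)+\frac1\alpha\|e_t\|^2\ \ge\ 0 .
\]
For its first term, apply \eqref{eq:ascent} with $\delta=\eta g_t$ and use
$2\langle\nabla L(\xi_t),g_t\rangle=\|\nabla L(\xi_t)\|^2+\|g_t\|^2-\|e_t\|^2$:
\begin{equation}\label{eq:one}
\frac2\eta\big(L(\xi_t)-L(\xi_{t+1})\big)
\le-\|\nabla L(\xi_t)\|^2+\|e_t\|^2-(1-\eta\ell)\|g_t\|^2 .
\end{equation}
For its second term, let $\EE_t$ denote expectation given all trajectories used in
$g_0,\dots,g_t$; these determine $\xi_{t+1}$. The $B$ brackets in \eqref{eq:alg}
are conditionally independent copies of
\[
\alpha\,d(\xi_{t+1})+(1-\alpha)\big[d(\xi_{t+1})-d^{\xi_{t+1}}(\xi_t)\big].
\]
By Assumption~\ref{as:var} and \eqref{eq:diff}, each has conditional variance at
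most $2\alpha^2\sigma^2+2\eta^2C_\gamma^2\|g_t\|^2$. By \eqref{eq:unbiased},
$\EE_te_{t+1}=(1-\alpha)e_t$. Adding squared mean and variance, and using
$(1-\alpha)^2\le1-\alpha$, we obtain
\begin{equation}\label{eq:two}
\frac1\alpha\big(\EE_t\|e_{t+1}\|^2-\|e_t\|^2\big)
\le-\|e_t\|^2+\frac{2\alpha\sigma^2}{B}
+\frac{2\eta^2C_\gamma^2}{\alpha B}\|g_t\|^2 .
\end{equation}
In the sum of \eqref{eq:one} and \eqref{eq:two}, the terms $\pm\|e_t\|^2$ on the
right cancel, and the coefficient of $\|g_t\|^2$ is nonpositive by
\eqref{eq:cond}. Hence
\[
\|\nabla L(\xi_t)\|^2+\EE_t\Phi_{t+1}\le\Phi_t+\frac{2\alpha\sigma^2}{B}.
\]
Take expectations and sum over $t<T$. Since $\Phi_T\ge0$ and
$\EE\Phi_0\le2\Delta/\eta+\sigma^2/(\alpha S_0)$, division by $T$ gives
\eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor}}

We have $\alpha\le\frac16$, $\alpha B=4\eta^2C_\gamma^2$ and
$\eta\ell\le2\eta C_\gamma\le1/\sqrt6<\frac12$, so Theorem~\ref{thm:main} applies.
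Each term on the right of \eqref{eq:main} is at most $\epsilon^2/3$. The number of
trajectories is
\[
S_0+TB\le\frac{2\sigma^2}{\epsilon^2}+B
+\frac{12\sqrt6\,\Delta C_\gamma\sigma}{\epsilon^3}+\frac{18\sigma^2}{\epsilon^2},
\]
and the claim follows from $B\le\sigma^2/\epsilon^2$ and $12\sqrt6<30$. \qed

\section{Final Remarks}\label{sec:final}

The two regularity estimates behind STORM-PG both come from \eqref{eq:key} and the
fact that densities integrate to one. The lemmas do not mention the algorithm, so
they can also be used for other methods with importance weights
\cite{xu19,xu20,gargiani}. Assumption~\ref{as:is} remains restrictive, although
our proof invokes it only for the pairs $(\xi_t,\xi_{t+1})$ and never at
intermediate parameters. Reflection does require the policy to be defined and
smooth as far as $2\xi_t-\xi_{t+1}$. This is automatic on $\RR^k$, but would have
to be checked for a constrained parameter set.

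\begin{thebibliography}{99}\small
\bibitem{barakat} A.~Barakat, I.~Fatkhullin and N.~He. Reinforcement learning with
general utilities: simpler variance reduction and large state-action space.
\emph{ICML}, 2023. arXiv:2306.01854.
\bibitem{baxter} J.~Baxter and P.~L. Bartlett. Infinite-horizon policy-gradient
estimation. \emph{Journal of Artificial Intelligence Research} 15, 2001.
\bibitem{cesani} L.~Cesani, M.~Papini and M.~Restelli. Variance-reduced policy
gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.
\bibitem{storm} A.~Cutkosky and F.~Orabona. Momentum-based variance reduction in
non-convex SGD. \emph{NeurIPS}, 2019.
\bibitem{dayan} P.~Dayan and G.~E. Hinton. Using expectation-maximization for
reinforcement learning. \emph{Neural Computation} 9, 1997.
\bibitem{gargiani} M.~Gargiani, A.~Zanelli, A.~Martinelli, T.~Summers and
J.~Lygeros. PAGE-PG: a simple and loopless variance-reduced policy gradient method
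with probabilistic gradient estimation. \emph{ICML}, 2022. arXiv:2202.00308.
\bibitem{jiang} W.~Jiang, Y.~Wang, W.~Yang, R.~Yan, L.~Zhang and Z.~Li. Convergence
analysis of STORM under different geometries. arXiv:2610.01599, 2026.
\bibitem{leroux} N.~Le Roux. Efficient iterative policy optimization.
arXiv:1612.08967, 2016.
\bibitem{liu} D.~Liu, L.~M. Nguyen and Q.~Tran-Dinh. An optimal hybrid
variance-reduced algorithm for stochastic composite nonconvex optimization.
arXiv:2008.09055, 2020.
\bibitem{nielsen} F.~Nielsen and R.~Nock. On the chi square and higher-order chi
distances for approximating $f$-divergences. arXiv:1309.3029, 2013.
\bibitem{paczolay} G.~Paczolay, M.~Papini, A.~M. Metelli, I.~Harmati and
M.~Restelli. Sample complexity of variance-reduced policy gradient: weaker
assumptions and lower bounds. \emph{Machine Learning}, 2024. Later version:
arXiv:2610.03165.
\bibitem{papini} M.~Papini, D.~Binaghi, G.~Canonaco, M.~Pirotta and M.~Restelli.
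Stochastic variance-reduced policy gradient. \emph{ICML}, 2018. arXiv:1806.05618.
\bibitem{williams} R.~J. Williams. Simple statistical gradient-following algorithms
for connectionist reinforcement learning. \emph{Machine Learning} 8, 1992.
\bibitem{xu19} P.~Xu, F.~Gao and Q.~Gu. An improved convergence analysis of
stochastic variance-reduced policy gradient. \emph{UAI}, 2019. arXiv:1905.12615.
\bibitem{xu20} P.~Xu, F.~Gao and Q.~Gu. Sample efficient policy gradient methods
with recursive variance reduction. \emph{ICLR}, 2020. arXiv:1909.08610.
\bibitem{yuan} H.~Yuan, X.~Lian, J.~Liu and Y.~Zhou. Stochastic recursive momentum
for policy gradient methods. arXiv:2003.04302, 2020.
\bibitem{gower} R.~Yuan, R.~M. Gower and A.~Lazaric. A general sample complexity
analysis of vanilla policy gradient. \emph{AISTATS}, 2022.
\bibitem{zhang} J.~Zhang, C.~Ni, Z.~Yu, C.~Szepesv\'ari and M.~Wang. On the
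convergence and sample efficiency of variance-reduced policy gradient method.
\emph{NeurIPS}, 2021.
\end{thebibliography}

\appendix

\section{Proof of Auxiliary Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:ascent}}

Adding a constant to $r$ does not affect \eqref{eq:ascent}, so assume
$\inf r=0$. By \eqref{eq:key} and $e^x\ge1+x$,
\[
L(\xi+\delta)=\sum_h\gamma^h\,\EE_\xi\big[r_h\,w_h(\xi+\delta,\xi)\big]
\ge\sum_h\gamma^h\,\EE_\xi\big[r_h(1+u_h-c_h)\big]
\ge L(\xi)+\langle\nabla L(\xi),\delta\rangle-\tfrac\ell2\|\delta\|^2 .
\]
The last step uses \eqref{eq:unbiased} and
$\sum_{h\ge0}(h+1)\gamma^h=(1-\gamma)^{-2}$. \qed

\subsection{Proof of Lemma~\ref{lem:reflect}}

Let $\delta=\xi'-\xi$, $W=w_h(\xi,\xi')$ and $V=\Var_{\xi'}W$. Since
$W=\EE_{\xi'}[w_{H-1}(\xi,\xi')\mid\tau_h]$, Assumption~\ref{as:is} gives
$V\le\phi^2$. As $w_h(\xi+\delta,\xi)=1/W$, the product of the two inequalities
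\eqref{eq:key} reads
\[
w_h(\xi-\delta,\xi)\ \ge\ e^{-2c_h}W\ \ge\ (1-2c_h)W .
\]
Under $\EE_\xi$ the left side has mean $1$, while $\EE_\xi W=\EE_{\xi'}W^2=1+V$.
Thus $1\ge(1-2c_h)(1+V)$, that is, $V\le2c_h(1+V)\le2c_h(1+\phi^2)$. \qed

\subsection{Proof of Lemma~\ref{lem:diff}}

Write
\[
d(\xi')-d^{\xi'}(\xi)=\sum_h(\gamma^hr_h-b_h)
\Big[G_h(\xi')-G_h(\xi)+\big(1-w_h(\xi,\xi')\big)G_h(\xi)\Big].
\]
Here $\|G_h(\xi')-G_h(\xi)\|\le(h+1)N\|\xi'-\xi\|$ and $\|G_h(\xi)\|\le(h+1)M$.
Under $\xi'$, the root mean square of $1-w_h(\xi,\xi')$ is at most
$\sqrt{(h+1)N(1+\phi^2)}\,\|\xi'-\xi\|$ by Lemma~\ref{lem:reflect}. The triangle
inequality for the root mean square now gives \eqref{eq:diff}. \qed

\section{The Parameter Conditions}\label{app:conditions}

This appendix proves the two supplementary claims in Remark~\ref{rem}.

\subsection{The printed condition is insufficient}\label{app:counter}

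Take one state, $H=1$, actions $a=\pm1$, reward $r=a$, and
$\pi_\xi(a)=(2+a\cos\xi)/4$ for $\xi\in\RR$. Then $L(\xi)=\frac12\cos\xi$. All four
assumptions hold, with $\sigma=1+|b_0|$ and with $L_d$ independent of the baseline
$b_0$.

\emph{A bound on the step size is needed.} Let $b_0=0$, $\alpha=T=1$,
$\xi_0=\pi/2$ and $B=S_0=\lceil4\eta^2L_d^2\rceil$. The printed condition holds and
$L'(\xi_0)^2=\frac14$, but the claimed upper bound $1/\eta+4/B$ tends to $0$ as
$\eta\to\infty$.

\emph{The constant $L_d$ cannot replace $C$ in \eqref{eq:theirs}.} This example
uses a baseline, as the estimator of \cite{yuan} permits. Fix any
$\eta\le1/(2L_d)$. Choose $\xi_0\in(0,\pi/2)$ so small that
$2\Delta/\eta\le\frac1{16}$ and $\bar\xi:=\xi_0-\frac\eta2\sin\xi_0>-\pi/2$; then
$\sin\bar\xi\ne\sin\xi_0$. For a fixed $\lambda>0$ put
\[
T=3,\qquad\alpha=1/B,\qquad S_0=B^3,\qquad b_0=\lambda\sqrt B,
\]
and let $B\to\infty$. We have $\alpha B=1\ge4\eta^2L_d^2$, so the claimed bound
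would give $\EE L'(\xi_2)^2\le\frac1{16}+O(1/B)$. On the other hand,
$g_0\to L'(\xi_0)$ and $\xi_1\to\bar\xi$ in probability, and
\[
g_1=(1-\alpha)g_0+\frac1B\sum_{i=1}^Ba_iX_i-\frac{\lambda}{\sqrt B}\sum_{i=1}^BX_i,
\qquad
X_i=\frac{a_i\big((1-\alpha)\sin\xi_0-\sin\xi_1\big)}{2+a_i\cos\xi_1}.
\]
Given $\xi_1$, the $X_i$ are independent, identically distributed, centered and
bounded by $2$. Their conditional variance tends in probability to
$v=(\sin\xi_0-\sin\bar\xi)^2/(4-\cos^2\bar\xi)>0$. By the law of large numbers and
the central limit theorem, $\xi_2=\xi_1+\eta g_1$ converges in distribution to a
normal variable of variance $\eta^2\lambda^2v$. Since
$L'(\xi)^2=\frac18(1-\cos2\xi)$,
\[
\lim_{B\to\infty}\EE L'(\xi_2)^2\ \ge\ \tfrac18\big(1-e^{-2\eta^2\lambda^2v}\big),
\]
which exceeds $\frac1{16}$ when $\lambda$ is large.

\subsection{Rewards of both sign}\label{app:signed}

We show that \eqref{eq:ascent} always holds with $\ell=\frac{11}6L_d$. Under
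\eqref{eq:theirs} with $C=\sqrt6\,C_\gamma$, the left side of \eqref{eq:cond} is
then at most $\frac{11}{12}+\frac1{12}=1$, so Theorem~\ref{thm:main} applies.

Fix $\xi$ and $h$, and scale $\delta$ so that $c_h=\frac12$. Averaging
\eqref{eq:key} over the trajectory and the sign gives
$\EE_\xi\cosh u_h\le\sqrt e<\frac53$. Let
\[
Y=\frac{\delta^\top\nabla^2p_h(\xi)\,\delta}{p_h(\xi)}
=u_h^2+\delta^\top\nabla^2\log p_h(\xi)\,\delta .
\]
Assumptions~\ref{as:bounded} and~\ref{as:smooth} allow two differentiations under
the integral, so $\EE_\xi Y=0$ and
$\delta^\top\nabla^2(\EE_\xi r_h)\,\delta=\EE_\xi[r_hY]$. Since
$1+\cosh u-u^2\ge2-u^2/2+u^4/24>0$ for all real $u$, we have
$-1\le Y\le1+u_h^2\le2+\cosh u_h$. Considering each sign of $Y$ in turn,
\[
|Y|\le\tfrac12Y+1+\tfrac12\cosh u_h,
\qquad\text{so}\qquad \EE_\xi|Y|\le\tfrac{11}6 .
\]
By homogeneity in $\delta$, $\|\nabla^2\EE_\xi r_h\|\le\frac{11}6R(h+1)N$. Summing
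with the weights $\gamma^h$ gives $\|\nabla^2L\|\le\frac{11}6L_d$, and
\eqref{eq:ascent} follows from Taylor's theorem. \qed

\end{document}
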